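# Remainder-free stability of general Bayesian inference, with optimal constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who can specify a likelihood only to within $\epsilon$ in total variation needs predictions that depend little on the choice made within that tolerance. The existing bounds on the divergence between two general Bayesian predictives contain a remainder that measures model misspecification and does not vanish with $\epsilon$. We remove this remainder. For $\beta$-divergence updating of mixture weights under a log-concave prior, the symmetrised divergence between the predictives is at most $(\epsilon+\epsilon^{\beta-1})/(\beta-1)$ for every discrete dataset, sample size and number of components. A corresponding bound holds in expectation for continuous data. Any model with bounded densities can be expanded into such a mixture, and without some change of this kind the remainder is unavoidable. Up to $o(\epsilon)$, no rule that averages over the model and asymptotically matches its best element has a smaller bound. We also find the exact modulus of continuity of the $\beta$-divergence, which corrects an earlier linear bound. For the total variation and Hellinger metrics we give an update whose predictive is Lipschitz in the model, with a constant of optimal order in the dimension.

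## 1 Introduction

A decision maker (DM) with prior $\pi$, likelihood model $\{f_\theta:\theta\in\Theta\}$ and loss $\ell$ can update on data $x_1,\dots,x_n$ through the general Bayesian posterior (Bissiri, Holmes, & Walker, 2016),

$$Q_f(d\theta)\propto\exp\Big\{-w\sum_{i=1}^n\ell(x_i,f_\theta)\Big\}\pi(d\theta),\qquad m_f=\int f_\theta\,Q_f(d\theta).\tag{1}$$

Here $w>0$ is a learning rate and $m_f$ is the posterior predictive. Elicitation never determines $f$ exactly. A second model $h$, within $\epsilon$ of $f$ in total variation distance (TVD), may represent the DM's judgements equally well. The DM therefore needs to know how far apart $m_f$ and $m_h$ can be.

This question was studied by Jewson, Smith, and Holmes (2019), and in the published version of that paper (2024). We refer to these as JSH19 and JSH24. Their principal results concern the $\beta$-divergence ($\beta$D), written $D_\beta$, for $1<\beta\le2$. Put $\alpha=\beta-1$ and suppose all densities are bounded by $M$. Under a posterior concentration condition with rate $c_1$, Theorem 2 of JSH24 states that

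$$D_\beta(m_f\|m_h)\le\frac{M^\alpha(3\beta-2)}{\alpha\beta}\,\epsilon+\frac1{c_1}+\frac{2M^\alpha}{\alpha}\int\mathrm{TVD}(g,f_\theta)\,Q_f(d\theta),\tag{2}$$

where $g$ is the data generating density. Theorems 2 and 4 of JSH19 have remainders of the same kind. The last term of (2) depends on the unknown $g$, and neither more data nor a smaller $\epsilon$ makes it vanish.

Our main result, Theorem 4, gives the bound

$$\tfrac12\big\{D_\beta(m_f\|m_h)+D_\beta(m_h\|m_f)\big\}\le\frac{M^\alpha}{\alpha}\,(\epsilon+\epsilon^\alpha).\tag{3}$$

For discrete data this holds for every dataset. For continuous data it holds in expectation, with $\epsilon^\alpha$ multiplied by $e^{wM^\alpha}$. It requires no concentration condition, and it does not depend on $n$, the dimension or the quality of fit. Theorem 5 shows that both terms of (3), with their constants, are optimal.

The bound applies to the update (1) whenever the model is affine in its parameter and the prior is log-concave. Other models are first expanded into mixtures. Some change is necessary for them: Section 5.1 gives non-convex models, arbitrarily close to each other, on which (1) is almost as unstable as possible.

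Section 2 discusses earlier work and Section 3 defines the updates. Section 4 states the results, first for metrics and then for the $\beta$D. Section 5 works through two examples. All proofs are in the Appendix.

## 2 Related work

Classical sensitivity analysis perturbs the prior (Gustafson & Wasserman, 1995; Smith & Rigat, 2012). Sprungk (2020) and Cvetković and Lie (2025) also perturb the log-likelihood. Their Lipschitz constants involve the inverse normalising constant, and so deteriorate as the posterior concentrates. Jewson (2026) reviews the wider literature on misspecification. To our knowledge, (2) is the strongest existing bound between predictives across TVD neighbourhoods of models.

Robust posteriors such as those of Baraud and Birgé (2020) and Baraud (2024) satisfy oracle inequalities. Comparing two such analyses through the triangle inequality again leaves a multiple of the distance from $g$ to the model.

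Convex models are known to behave better under misspecification (Grünwald & van Ommen, 2017). Predictively oriented posteriors obtain convexity by scoring the predictive directly (McLatchie, Chérief-Abdellatif, Frazier, & Knoblauch, 2025; see also Masegosa, 2020; Lai & Yao, 2024; Shen, Knoblauch, Power, & Oates, 2025). That literature studies accuracy, and our results add a stability guarantee for its update.

Our $\beta$D proofs begin by adding two optimality conditions, a classical way to compare projections onto nearby convex sets (Attouch & Wets, 1993; Penot, 2005). To apply it to (1) at finite $n$ we use the displacement convexity of McCann (1997). Sheng, Wu, González-Sanz, and Nutz (2025) obtain related Wasserstein stability bounds for variational approximations to strongly log-concave targets. We also use the bounded influence of one observation, which underlies the privacy result of Jewson, Ghalebikesabi, and Holmes (2023). The sharp constants come from a pointwise inequality, Lemma 2, that controls the unbounded derivative of the $\beta$D loss.

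For metrics we use inverse powers of the loss, a form of the power mechanism of Epasto, Mahdian, Mirrokni, and Zampetakis (2020). They show that weights with a multiplicative accuracy guarantee cannot be Lipschitz in their inputs. We show that the resulting predictive is nevertheless Lipschitz in the model. A similar cancellation of scales occurs in Lipschitz extension from doubling spaces (Lee & Naor, 2005). Our Theorem 2 is an analogue for predictives of the logarithmic lower bound that Epasto et al. prove for weights.

## 3 General Bayesian updating and mixtures

Densities are taken with respect to a $\sigma$-finite measure $\mu$. Throughout, $1<\beta\le2$ and $\alpha=\beta-1$. The $\beta$D and its loss are

$$D_\beta(g\|f)=\int\Big(\frac{g^\beta}{\alpha\beta}+\frac{f^\beta}{\beta}-\frac{gf^\alpha}{\alpha}\Big)d\mu,\qquad \ell_\beta(x,f)=\frac1\beta\int f^\beta d\mu-\frac{f(x)^\alpha}{\alpha}.$$

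Both are convex in $f$. Write $S_P(f)=\int\ell_\beta(x,f)P(dx)$ and $f_Q=\int f_\theta\,Q(d\theta)$, and let $P_n$ be the empirical distribution. We call (1) with loss $\ell_\beta$ the *$\beta$D-Bayes* update (Ghosh & Basu, 2016). Its posterior minimises

$$\int S_{P_n}(f_\theta)\,Q(d\theta)+\frac{\mathrm{KL}(Q\|\pi)}{nw}.\tag{4}$$

The *predictively oriented* (PrO) posterior instead minimises

$$S_{P_n}(f_Q)+\frac{\mathrm{KL}(Q\|\pi)}{nw}.\tag{5}$$

For bounded densities (5) has a unique minimiser, because it is strictly convex and has weakly compact sublevel sets in $L^1(\pi)$.

Call a model *affine* if $\Theta$ is a bounded closed convex subset of a separable Hilbert space and $\theta\mapsto f_\theta(x)$ is affine for each $x$. Histograms and mixtures with fixed components are affine.

Every model has an affine *mixture expansion*. Choose $\vartheta_0,\vartheta_1,\dots\in\Theta$ and set

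$$f_v=\Big(1-\sum_{j\ge1}v_j\Big)f_{\vartheta_0}+\sum_{j\ge1}v_jf_{\vartheta_j},\qquad v\in\Big\{v\in\ell^2:\ v_j\ge0,\ \sum_jv_j\le1\Big\}.\tag{6}$$

Give the $v_j$ independent exponential priors with means $2^{-j}$, conditioned on $\sum_jv_j\le1$. This prior is log-concave (Borell, 1974). It gives positive mass to every $\ell^1$ ball of the parameter space, because finitely supported vectors with sum below one are dense and the tail sums tend to zero in probability. With finitely many components, a Dirichlet prior with all parameters at least one has the same two properties.

Using the same $\vartheta_j$ for two models preserves both the density bound and any uniform bound on $\mathrm{TVD}(f_\theta,h_\theta)$. If the $f_{\vartheta_j}$ are TVD-dense in the original model, the expansion has the same closed convex hull. Independent draws from a prior with full support, as defined below, are almost surely dense.

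## 4 Theoretical contribution

### 4.1 Notions of stability

**Definition 1 (Neighbouring models).** Models $f$ and $h$ are *$\epsilon$-close* in a metric $D$ if they share a parameter space and $D(f_\theta,h_\theta)\le\epsilon$ for all $\theta$. They are *$\epsilon$-close as sets* if each density of either model is within $\epsilon$ of some density of the other.

The second notion is that of JSH24. It allows different parameter spaces and includes the neighbourhoods of JSH19.

We compare predictives using the TVD, the Hellinger distance $\mathrm{HD}(a,b)=\{\frac12\int(\sqrt a-\sqrt b)^2d\mu\}^{1/2}$, and

$$\bar D_\beta(a,b)=\tfrac12\big\{D_\beta(a\|b)+D_\beta(b\|a)\big\}=\frac1{2\alpha}\int(a^\alpha-b^\alpha)(a-b)\,d\mu .$$

Each one-sided divergence is at most $2\bar D_\beta$.

### 4.2 Conditions, notation and assumptions

Sample and parameter spaces are standard Borel, and models are jointly measurable. We write $Pu=\int u\,dP$, and $G$ for the distribution with density $g$. A prior has *full support* if it gives positive mass to every TVD ball centred on an element of the model. With independent uniform signs $\sigma_i$ and independent $x_i\sim g$, the Rademacher complexity of a model is

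$$\mathfrak R_n=\mathbb E\sup_\theta\frac1n\sum_{i=1}^n\sigma_if_\theta(x_i).$$

Taking mixtures does not increase it.

**Condition 1 (Doubling prior).** For some $d\ge1$, the balls $B(\theta,r)=\{\theta':D(f_\theta,f_{\theta'})\le r\}$ satisfy $\pi(B(\theta,2r))\le2^d\pi(B(\theta,r))$ for all $\theta$ and $r>0$.

The uniform prior on $K\ge2$ densities satisfies this with $d=\log_2K$. The uniform prior on a convex body in $\mathbb R^k$ satisfies it with $d=k\log_2(2C/c)$, provided $c|\theta-\theta'|\le D(f_\theta,f_{\theta'})\le C|\theta-\theta'|$. We use Condition 1 only for metrics.

**Condition 2 (Bounded densities).** All model densities, and $g$ where it appears, are bounded by $M$.

For counting measure we take $M=1$. We use Condition 2 only for the $\beta$D, as do JSH19 and JSH24.

### 4.3 Metrics

Let $D$ be the TVD or the HD. As in Hooker and Vidyashankar (2014) and JSH19, inference uses a density estimate $g_n$. For $\delta,\lambda>0$ define

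$$Q_f(d\theta)\propto\{D(g_n,f_\theta)+\delta\}^{-\lambda}\,\pi(d\theta).\tag{7}$$

This is a general Bayesian update with a random learning rate. Give $t$ a Gamma prior with shape $\lambda$ and rate $\delta$, update $(\theta,t)$ jointly with loss $tD(g_n,f_\theta)$, and integrate out $t$.

**Theorem 1 (Lipschitz stability for metrics).** Suppose that:

- $f$ and $\pi$ satisfy Condition 1;
- $h$ is any model $\epsilon$-close to $f$ in $D$;
- both models are updated by (7) with $\lambda=2d+3d\gamma^{-1}\log(128/\gamma)$, where $0<\gamma\le1$.

Then for all densities $g_n$ and $g$ and all $\delta>0$,

$$D(m_f,m_h)\le36\lambda\epsilon,\tag{8}$$

$$D(g,m_f)\le(1+\gamma)\inf_\theta D(g,f_\theta)+3D(g,g_n)+2\delta.\tag{9}$$

In exchange for the factor $1+\gamma$ in accuracy, both the remainder and the concentration condition of JSH19's Theorem 2 disappear. The Lipschitz constant grows linearly with $d$, and the next result shows that it must.

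By an *averaging rule* we mean any map that takes a finite model on a finite sample space, together with a dataset, and returns a mixture $m_f$ of the model's densities.

**Theorem 2 (Linear dependence on dimension is necessary).** Fix $0<\gamma\le1$. Suppose that an averaging rule satisfies

$$D(g,m_f)\le(1+\gamma)\min_\theta D(g,f_\theta)+o_P(1)$$

for every model and independent data from any $g$. Then for arbitrarily large $K$, with $d=\log_2K$, there are a density $g$ and two $K$-element models that are $(2\gamma/d)$-close in $D$ and satisfy

$$\limsup_{n\to\infty}D(m_f,m_h)\ge1/160.$$

The best Lipschitz constant is therefore at least $d/(320\gamma)$, and is of order $d$ for each fixed $\gamma$. No dimension-free modulus of continuity exists for these metrics.

### 4.4 The $\beta$D

The $\beta$D does admit dimension-free bounds. We begin by determining exactly how it responds to a TVD perturbation.

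**Lemma 1 (Exact modulus of the $\beta$D).** If densities $f,h,g$ are bounded by $M$ and $\mathrm{TVD}(f,h)\le\epsilon<1$, then

$$|D_\beta(g\|h)-D_\beta(g\|f)|\le\omega(\epsilon):=M^\alpha\Big\{\frac{\epsilon^\alpha}{\alpha}+\frac{1-\epsilon^\beta-(1-\epsilon)^\beta}{\beta}\Big\}.\tag{10}$$

Equality is attained for every $\epsilon$, $\beta$ and $M$. For $M=1$ it holds on two points with $g=(1,0)$, $f=(\epsilon,1-\epsilon)$ and $h=(0,1)$.

Lemma 2 of JSH19 asserts (10) with the smaller bound $M^\alpha\epsilon/\alpha$, so this example contradicts it. Taking models with one element contradicts their Theorems 3 and 4 as well. Their Eq. (112) bounds $f^{\beta-2}$ by $M^{\beta-2}$, which fails for $\beta<2$, and their Eq. (114) drops a positive term. For $\beta<2$ the example excludes every bound linear in $\epsilon$, including the large-sample form of Theorem 1 of JSH24.

Their qualitative conclusion survives. For any two models that are $\epsilon$-close as sets in TVD, Lemma 1 gives the sharp bound

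$$\Big|\inf_\theta D_\beta(g\|f_\theta)-\inf_\theta D_\beta(g\|h_\theta)\Big|\le\omega(\epsilon).\tag{11}$$

#### 4.4.1 Stability of the limiting predictives

Let $\mathcal C_f$ be the closed convex hull of the model in $L^\beta(\mu)$. Its elements may have mass below one, since mass can spread out to infinity.

**Theorem 3 (Limiting stability).** Suppose that:

- Condition 2 holds and the observations are independent with density $g$;
- $f$ and $h$ are $\epsilon$-close as sets in TVD, with $\epsilon<1$, and their priors, which may differ, have full support;
- each analysis is either $\beta$D-Bayes on an affine model or the PrO update on any model;
- for each analysis, $nw_n\to\infty$ and $\min\{w_n,\mathfrak R_n\}\to0$.

Then $D_\beta(g\|\cdot)$ has unique minimisers $f^*$ on $\mathcal C_f$ and $h^*$ on $\mathcal C_h$, and $m_f\to f^*$ and $m_h\to h^*$ in $L^\beta$ in probability. Moreover $|D_\beta(g\|f^*)-D_\beta(g\|h^*)|\le\omega(\epsilon)$, and

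$$\bar D_\beta(f^*,h^*)\le\frac{M^\alpha}{\alpha}\min\big\{\epsilon+\epsilon^\alpha,\ \ 3\epsilon+\rho^{1-\alpha}\epsilon^\alpha\big\},\tag{12}$$

where $\rho=\int(g-f^*)_+d\mu$ is the limit of $\mathrm{TVD}(g,m_f)$, and $0^0=1$.

The last assumption allows $w=1$ whenever $\mathfrak R_n\to0$, and $w_n=n^{-1/2}$ for every model. The limit $f^*$ is at least as close to $g$ in $\beta$D as any element of the model, and it equals $g$ when the model is correct.

The second bound in (12) replaces the additive misspecification term of (2) by a geometric mean of $\rho$ and $\epsilon$. Since $\rho^{1-\alpha}\epsilon^\alpha\le\rho+\epsilon$, it is never worse than the limit of (2) by more than an absolute constant. It is of smaller order when $\epsilon/\rho\to0$.

#### 4.4.2 Stability of the finite sample predictives

We now state the main result. It also allows part of the data to be corrupted.

**Theorem 4 (Stability without a remainder).** Suppose that:

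- Condition 2 holds, and $f$ and $h$ are $\epsilon$-close in TVD with common prior $\pi$ and learning rate $w>0$;
- either (A) both models are affine, $\pi$ is log-concave and the update is $\beta$D-Bayes, or (B) the models and prior are arbitrary and the update is PrO;
- $m_f$ is computed from $x_{1:n}$, and $m_h$ from a dataset $x'_{1:n}$ that differs from it in at most $\eta n$ entries.

Then

$$\bar D_\beta(m_f,m_h)\le\frac{M^\alpha}{\alpha}\big(\epsilon+\hat\epsilon^{\,\alpha}+\eta\big),\tag{13}$$

where

$$\hat\epsilon=\frac1{2M}P_n\Big\{\int(f_\theta-h_\theta)_+\,Q_f(d\theta)+\int(h_\theta-f_\theta)_+\,Q_h(d\theta)\Big\}.$$

In particular:

(i) For counting measure, every such pair of datasets satisfies

$$\bar D_\beta(m_f,m_h)\le\frac{\epsilon+\epsilon^\alpha+\eta}{\alpha}.\tag{14}$$

(ii) In case (A), on any sample space, if $x'_{1:n}=x_{1:n}$ are independent with density $g\le M$, then for every $n$

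$$\mathbb E\,\bar D_\beta(m_f,m_h)\le\frac{M^\alpha}{\alpha}\big(\epsilon+e^{wM^\alpha}\epsilon^\alpha\big).\tag{15}$$

The DM can evaluate (14) and (15) before seeing any data, and they hold however badly the models fit. Through the expansion (6), case (A) is available for every pair of $\epsilon$-close models with bounded densities. It keeps the loss and the coherent update (1), and needs no density estimate.

#### 4.4.3 Optimality

**Theorem 5 (A matching lower bound).** Suppose that an averaging rule satisfies

$$D_\beta(g\|m_f)\le\min_\theta D_\beta(g\|f_\theta)+o_P(1)$$

for every model and independent data from any $g$. For each $\epsilon\in(0,1/2)$ there are a density $g$ and two $\epsilon$-close models in TVD, each consisting of two mass functions on four points, such that

$$\lim_{n\to\infty}\bar D_\beta(m_f,m_h)=\frac{\epsilon+\epsilon^\alpha-o(\epsilon)}{\alpha}\qquad(\epsilon\to0).$$

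The models and the $o(\epsilon)$ term do not depend on the rule.

By Theorem 3, $\beta$D-Bayes with a uniform prior on the mixture weights is such a rule. Theorems 4 and 5 therefore determine the smallest possible worst-case instability up to $o(\epsilon)$. Rescaling the base measure shows that the factor $M^\alpha$ is also sharp.

## 5 Examples

### 5.1 Instability without mixing

On two points let $g=(\frac12,\frac12)$, take $0<\epsilon<1/2$, and consider the models

$$f_1=(1-\epsilon,\epsilon),\quad f_2=(0,1),\qquad h_1=(1,0),\quad h_2=(\epsilon,1-\epsilon).$$

They are $\epsilon$-close in TVD and $\sqrt\epsilon$-close in HD. For the $\beta$D, TVD and HD, the elements closest to $g$ are $f_1$ and $h_2$. Any posterior that concentrates on the divergence minimiser therefore has limiting predictives with

$$\mathrm{TVD}(f_1,h_2)=1-2\epsilon,\qquad\bar D_\beta(f_1,h_2)=\frac{(1-2\epsilon)\{(1-\epsilon)^\alpha-\epsilon^\alpha\}}{\alpha}.$$

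As $\epsilon\to0$ these tend to $1$ and $1/\alpha$, their largest possible values. So no bound that vanishes with $\epsilon$ can hold for the unmodified updates of JSH19 over all models. After mixing, both $\beta$D-Bayes predictives converge to $g$.

For $\beta=2$ and $\epsilon=0.01$, the limiting divergence without mixing is $0.9604$. With mixing, (14) bounds it by $0.02$ for every dataset.

### 5.2 Zero-inflated counts

JSH19 compare Poisson and zero-inflated Poisson models. Let $f_v$ be a mixture of Poisson distributions on a grid of rates, with a uniform prior on the weights. Let $h_v$ give each component a fixed zero-inflation probability of at most $\epsilon$. For $\beta=2$, (14) gives

$$\frac12\sum_{y\ge0}\{m_f(y)-m_h(y)\}^2\le2\epsilon+\eta.$$

This holds for any grid and any observed counts, even if a fraction $\eta$ of the counts is altered between the analyses.

## 6 Further Work

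Mixing removes the remainder, but it changes the target of inference from the best element of the model to the best mixture. It would be useful to know whether case (A) of Theorem 4 extends to Dirichlet process priors, which our log-concavity argument does not cover. We do not know whether the factor $e^{wM^\alpha}$ in (15) is needed. For metrics, Theorems 1 and 2 differ by a logarithmic factor in $1/\gamma$, and we have not optimised their numerical constants.

## 7 Appendix

### 7.1 Proofs for metrics

#### 7.1.1 Proof of Theorem 1

For both metrics $D^2$ is jointly convex, so for any families of densities $u_\theta,v_\theta$,

$$D(u_Q,v_Q)^2\le\int D(u_\theta,v_\theta)^2\,Q(d\theta).\tag{16}$$

Write $L_f(\theta)=D(g_n,f_\theta)+\delta$, define $L_h$ likewise, and put $r=\inf L_f>0$. The triangle inequality gives $|L_f-L_h|\le\epsilon$. Note that $\lambda>16$.

*A moment bound.* We show that, for every $\delta>0$,

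$$(Q_fL_f^2)^{1/2}\le(1+\gamma)r.\tag{17}$$

Let $u=\gamma/3$ and $Y=L_f/r\ge1$. Choose $\theta^*$ with $Y(\theta^*)\le1+u/2$ and put $B_0=B(\theta^*,ur/2)$. Then $Y\le1+u$ on $B_0$. Also $\pi(B_0)>0$, by Condition 1 and $D\le1$.

For $R\ge1$, the triangle inequality through $g_n$ gives $\{Y\le R\}\subset B(\theta^*,3Rr)$. Repeated doubling then gives $\pi(Y\le R)\le(12R/u)^d\pi(B_0)$. Hence

$$\int Y^{-2d}d\pi=\int_1^\infty2dR^{-2d-1}\pi(Y\le R)\,dR\le2(12/u)^d\pi(B_0).$$

We also have $\int Y^{-\lambda}d\pi\ge(1+u)^{-\lambda}\pi(B_0)$. With $p=\lambda-2d\ge2$, it follows that

$$Q_fY^p\le2(12/u)^d(1+u)^{p+2d}\le(1+u)^p(128/\gamma)^d.$$

By the choice of $\lambda$, $(Q_fY^p)^{1/p}\le(1+u)e^{\gamma/3}\le e^{2\gamma/3}\le1+\gamma$. This proves (17).

By (16), $D(g_n,m_f)\le(1+\gamma)r$. Two applications of the triangle inequality now give (9).

*Stability when $r>4\lambda\epsilon$.* Put $z=\epsilon/r<1/64$. The oscillation of $\lambda\log(L_f/L_h)$ is at most $2\lambda z/(1-z)\le2.04\lambda z\le0.51$. Therefore $|dQ_h/dQ_f-1|\le\xi:=3\lambda z$, and pointwise

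$$|f_{Q_h}-m_f|\le\xi\int|f_\theta-m_f|\,dQ_f.$$

By Cauchy–Schwarz, the square of the last integral is at most $4m_f\int(\sqrt{f_\theta}-\sqrt{m_f})^2dQ_f$. We also have $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, and $f_{Q_h}$ vanishes wherever $m_f$ does. For either metric, therefore,

$$D(f_{Q_h},m_f)\le2\xi\Big\{\int D(f_\theta,m_f)^2dQ_f\Big\}^{1/2}\le2\xi\cdot4r=24\lambda\epsilon.$$

The second inequality uses (17) and the triangle inequality through $g_n$. Finally $D(f_{Q_h},m_h)\le\epsilon$ by (16), so (8) holds.

*Stability when $r\le4\lambda\epsilon$.* Put $\tilde L_f=L_f+\lambda\epsilon$ and $\tilde L_h=L_h+(\lambda+1)\epsilon$. Let $\tilde Q_f\propto\tilde L_f^{-\lambda}\pi$ and $\tilde Q_h\propto\tilde L_h^{-\lambda}\pi$. Since $\tilde L_f\le\tilde L_h\le(1+2/\lambda)\tilde L_f$, we have $d\tilde Q_h/d\tilde Q_f\le e^2$.

The ratio $d\tilde Q_h/dQ_h$ is an increasing function of $L_h$, so its covariance with $L_h^2$ under $Q_h$ is non-negative. Using $L_h\le\tilde L_f$, and (17) with $\delta+\lambda\epsilon$ in place of $\delta$,

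$$Q_hL_h^2\le\tilde Q_hL_h^2\le e^2\,\tilde Q_f\tilde L_f^2\le4e^2(r+\lambda\epsilon)^2.$$

Thus

$$D(m_f,m_h)\le D(g_n,m_f)+D(g_n,m_h)\le2r+2e(r+\lambda\epsilon)\le(8+10e)\lambda\epsilon\le36\lambda\epsilon.\qquad\square$$

#### 7.1.2 Proof of Theorem 2

Let $N\ge35$ be odd and put $c=9\gamma/(N+1)\le1/4$. Partition $\Theta=\{1,\dots,K\}$ into sets $I_0,\dots,I_N$ with $|I_k|=3^k$. Then $d\le1.6(N+1)$.

For $i\in I_k$, let $l_i$ be the smallest odd integer that is at least $k$, and $l_i'$ the smallest even one. Set

$$a_i=\frac{1+cl_i}{20},\qquad a_i'=\frac{1+cl_i'}{20}.$$

These lie in $[1/20,1/2]$ and differ by $c/20$.

Take the sample space $\{0\}\cup\Theta$ and write $\mathbb 1_z$ for the point mass at $z$. Let $g=\mathbb 1_0$, so the data are deterministic. For each permutation $\varpi$ of $\Theta$, define

$$f^\varpi_\theta=(1-a_{\varpi(\theta)})\mathbb 1_0+a_{\varpi(\theta)}\mathbb 1_\theta,$$

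and define $h^\varpi$ in the same way from $a'$. Corresponding densities have TVD $c/20$ and squared HD at most $(\sqrt{a_i}-\sqrt{a_i'})^2\le c^2/80$. Both distances are at most $c/8\le2\gamma/d$.

Pass to a subsequence of $n$ along which the rule's weights converge for all these finitely many models. Let $q^\varpi(i)$ and $q'^\varpi(i)$ be the limiting weights of $\theta=\varpi^{-1}(i)$ under $f^\varpi$ and $h^\varpi$. Let $\bar q$ and $\bar q'$ be their averages over $\varpi$.

Exchanging two indices with equal $l_i$ leaves $f^\varpi$ unchanged. Hence $\bar q$ is constant on each of $I_0\cup I_1,\dots,I_{N-1}\cup I_N$. Likewise $\bar q'$ is constant on each of $I_1\cup I_2,\dots,I_{N-2}\cup I_{N-1}$.

The limiting predictive under $h^\varpi$ puts mass $A=\{1+c\sum_iq'^\varpi(i)l_i'\}/20$ away from $0$, while the best element of that model puts mass $1/20$ there. The predictive's TVD from $g$ is $A$. Its squared HD from $g$ is $1-\sqrt{1-A}$, a convex function that vanishes at zero. In both cases the accuracy assumption implies

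$$20A\le(1+\gamma)^2\le1+3\gamma.$$

Since $cl_i'=9\gamma$ on $I_N$, this gives $\bar q'(I_N)\le1/3$.

Let $O$ be the union of the $I_k$ with $k$ odd. The block sizes give $\bar q(O)=3/4$ and $\bar q'(O)\le\frac14+\frac34\bar q'(I_N)\le\frac12$. Some $\varpi$ therefore has $\|q^\varpi-q'^\varpi\|_1\ge1/2$. Its limiting predictives satisfy

$$\sum_{z\ne0}|m_f(z)-m_h(z)|\ge\frac1{20}\Big(\frac12-c\Big)\ge\frac1{80}.$$

The sum is at most $2\,\mathrm{TVD}(m_f,m_h)$. By Cauchy–Schwarz it is also at most $2\,\mathrm{HD}(m_f,m_h)$, because each predictive has mass at most $1/2$ away from $0$. $\square$

### 7.2 Proofs for the $\beta$D

Replace $\mu$ by $M\mu$ and divide each density by $M$. This preserves the TVD and divides both $D_\beta$ and $\ell_\beta$ by $M^\alpha$. The posteriors are unchanged if $w$ is replaced by $wM^\alpha$. We therefore take $M=1$ throughout, and omit $d\mu$ from integrals over the sample space.

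#### 7.2.1 Proof of Lemma 1

We have

$$D_\beta(g\|h)-D_\beta(g\|f)=\int\Big\{\frac{h^\beta-f^\beta}{\beta}+g\,\frac{f^\alpha-h^\alpha}{\alpha}\Big\}.$$

On $\{h>f\}$ the second term is non-positive. Put $u=(h-f)_+/h$, with $u=0$ where $h=0$. On this set, $h^\beta-f^\beta\le h\{1-(1-u)^\beta\}$. The function $1-(1-u)^\beta$ is increasing and concave, and $\int hu\le\epsilon$. By Jensen's inequality under $h$, the set contributes at most $\{1-(1-\epsilon)^\beta\}/\beta$.

On $\{f>h\}$ put $v=(f-h)_+$. Then $f^\alpha-h^\alpha\le v^\alpha$ and $f^\beta-h^\beta\ge v^\beta\ge gv^\beta$. The integrand is therefore at most $g\chi(v)$, where $\chi(v)=v^\alpha/\alpha-v^\beta/\beta$. This function is increasing and concave on $[0,1]$, and $\int gv\le\epsilon$. By Jensen's inequality under $g$, the set contributes at most $\chi(\epsilon)$.

Adding the two contributions, and then exchanging $f$ and $h$, proves (10). Substitution verifies the equality case. For general $M$, give each of the two points measure $1/M$. $\square$

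#### 7.2.2 Two auxiliary lemmas

For $a,c\in[0,1]$ define

$$U(a,c)=\lim_{t\downarrow0}\frac{a^\alpha-\{(1-t)a+tc\}^\alpha}{\alpha t}.$$

By concavity of $z^\alpha$, the quotient is at most $1/\alpha$ and decreases as $t\downarrow0$. If $a>0$ then $U(a,c)=a^{\alpha-1}(a-c)$. If $\alpha=1$ then $U(a,c)=a-c$. If $\alpha<1$ then $U(0,0)=0$ and $U(0,c)=-\infty$ for $c>0$. In all cases $U(a,c)\le a^\alpha\le1$.

**Lemma 2 (A pointwise inequality).** For $a,a',b,b'\in[0,1]$, put

$$T=U(a,b')+U(b,a'),\qquad s=(a-a')_++(b-b')_+.$$

Then $T\le2(s/2)^\alpha$ and $aT_+\le2s$.

*Proof.* If $\alpha=1$ then $T\le s$ and both claims follow. Let $\alpha<1$, and note that $s^\alpha\le2(s/2)^\alpha$.

For the first claim, suppose $a=0$. Then $T=-\infty$ unless $b'=0$, in which case $T\le b^\alpha\le s^\alpha$. The case $b=0$ is symmetric.

For $a,b>0$, put $X=a-b'\le a$ and $Y=b-a'\le b$. Then $X+Y\le s$ and $T=a^{\alpha-1}X+b^{\alpha-1}Y$.

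- If $X,Y\le0$, then $T\le0$.
- If $X,Y\ge0$, then $T\le X^\alpha+Y^\alpha\le2(s/2)^\alpha$.
- If $X>0>Y$ and $a\le b$, then $X\le b-b'\le s$, so $T\le X^\alpha\le s^\alpha$.
- If $X>0>Y$ and $a>b$, then $T\le a^{\alpha-1}(X+Y)\le(X+Y)_+^\alpha\le s^\alpha$, because $X+Y\le a$.

The case $Y>0>X$ is symmetric.

For the second claim, if $s\ge a$ then $aT_+\le2a\le2s$. Suppose $s<a$. Then $a'>0$, so $b=0$ gives $T=-\infty$. For $b>0$,

$$T=(a^{\alpha-1}-b^{\alpha-1})(a-b)+a^{\alpha-1}(b-b')+b^{\alpha-1}(a-a').$$

If $b\ge a$, this is at most $sa^{\alpha-1}$. If $b<a$, it is at most

$$sa^{\alpha-1}+(b^{\alpha-1}-a^{\alpha-1})(s-a+b).$$

The last product is non-positive unless $a-b<s$. In that case it is at most $sa^{\alpha-1}$, because $s-a+b\le b$ and $b^{\alpha-1}-a^{\alpha-1}\le a^{\alpha-1}(a-b)/b$. Hence $aT\le2sa^\alpha\le2s$. $\square$

**Lemma 3 (Comparing two minimisers).** Let $a,a',b,b'$ be jointly measurable random functions with values in $[0,1]$ and integrals at most one. Suppose that the positive and negative parts of $a-a'$ and of $b-b'$ each have integral at most $\epsilon$. Let $P,P'$ be probability measures with $\mathrm{TVD}(P,P')\le\eta$, and suppose that for all $t\in(0,1)$,

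$$\mathbb E\big[S_P((1-t)a+tb')-S_P(a)+S_{P'}((1-t)b+ta')-S_{P'}(b)\big]\ge0.\tag{18}$$

Then, with $s$ as in Lemma 2,

$$\alpha\bar D_\beta(\mathbb Ea,\mathbb Eb)\le\epsilon+(\mathbb E\,Ps/2)^\alpha+\eta.\tag{19}$$

If the functions are non-random and $P=P'$ has density $g\le1$, then also

$$\alpha\bar D_\beta(a,b)\le3\epsilon+\rho^{1-\alpha}\epsilon^\alpha,\qquad\rho=\int(g-a)_+.\tag{20}$$

*Proof.* Divide (18) by $t$ and let $t\downarrow0$. Dominated convergence applies to the $\beta$th powers and monotone convergence to the $\alpha$th powers. This gives

$$0\le\mathbb E\Big[\int a^\alpha(b'-a)+\int b^\alpha(a'-b)+PU(a,b')+P'U(b,a')\Big].$$

The first two integrals sum to

$$-2\alpha\bar D_\beta(a,b)+\int a^\alpha(b'-b)+\int b^\alpha(a'-a)\le-2\alpha\bar D_\beta(a,b)+2\epsilon.$$

Let $\nu=P\wedge P'$. The measures $P-\nu$ and $P'-\nu$ each have mass at most $\eta$, and $U\le1$. Therefore

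$$2\alpha\,\mathbb E\bar D_\beta(a,b)\le2\epsilon+2\eta+\mathbb E\,\nu T.\tag{21}$$

By Lemma 2, $\nu\le P$ and Jensen's inequality, $\mathbb E\,\nu T\le2(\mathbb E\,Ps/2)^\alpha$.

To obtain (19) it remains to check that $\bar D_\beta$ is jointly convex. This is a case of a result of Bauschke and Borwein (2001), and can be seen directly. For $y,z>0$,

$$(y^\alpha-z^\alpha)(y-z)=\alpha\int_0^1\frac{(y-z)^2}{\{ty+(1-t)z\}^{1-\alpha}}\,dt.$$

The map $(u,v)\mapsto u^2/v$ is convex and decreasing in $v$, and the denominator is concave in $(y,z)$. So the integrand is convex. Convexity extends to the boundary by continuity, and (19) follows from Jensen's inequality.

For (20), use $g\le a+(g-a)_+$, both parts of Lemma 2, and Hölder's inequality:

$$\int gT\le2\int s+2\rho^{1-\alpha}\Big\{\int(g-a)_+\frac s2\Big\}^\alpha\le4\epsilon+2\rho^{1-\alpha}\epsilon^\alpha.$$

Insert this into (21) with $\eta=0$. $\square$

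#### 7.2.3 Proof of Theorem 3

Write $d_f=\inf_{u\in\mathcal C_f}D_\beta(g\|u)$. Since

$$\int g|u^\alpha-v^\alpha|\le\|g\|_\beta\|u-v\|_\beta^\alpha,$$

the divergence is continuous on $\mathcal C_f$. So $d_f$ is also the infimum over finite mixtures of the model. Every $f_Q$ lies in $\mathcal C_f$, by the Hahn–Banach and Fubini theorems.

*Step 1: the predictive attains $d_f$ in the limit.* For $\beta$D-Bayes, and a function $\phi$ on $[0,1]$, define

$$\langle\phi\rangle_Q=\int\phi(f_\theta)\,dQ,\qquad\Gamma(Q)=\int D_\beta(g\|f_\theta)\,dQ.$$

For the PrO update, define $\langle\phi\rangle_Q=\phi(f_Q)$ and $\Gamma(Q)=D_\beta(g\|f_Q)$. In both cases $D_\beta(g\|m_f)\le\Gamma(Q_f)$.

Put $p(z)=z^\alpha/\alpha$ and $\mathcal K(Q)=\mathrm{KL}(Q\|\pi)/(nw_n)$. Up to a constant, the objective (4) or (5) equals $\Gamma(Q)-(P_n-G)\langle p\rangle_Q+\mathcal K(Q)$. Thus, for every fixed $Q_0$,

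$$\mathbb E\,\Gamma(Q_f)\le\Gamma(Q_0)+\mathcal K(Q_0)+\mathbb E\sup_Q\big\{(P_n-G)\langle p\rangle_Q-\mathcal K(Q)\big\}.\tag{22}$$

Fix $z_0\in(0,1)$, and put $\Lambda=z_0^{\alpha-1}/\alpha$ and $\phi(z)=\min\{p(z),\Lambda z\}$. Then $\phi$ is $\Lambda$-Lipschitz and $0\le p-\phi\le p(z_0)$. By symmetrisation, the last term of (22) is at most

$$p(z_0)+\mathbb E\sup_Q\Big\{\frac2n\sum_i\sigma_i\langle\phi\rangle_Q(x_i)-\mathcal K(Q)\Big\}.$$

The contraction inequality of Meir and Zhang (2003) states that for $\Lambda$-Lipschitz $\phi$ and real functions $c,z_1,\dots,z_n$ on any index set,

$$\mathbb E\sup_t\Big\{c(t)+\sum_i\sigma_i\phi(z_i(t))\Big\}\le\mathbb E\sup_t\Big\{c(t)+\Lambda\sum_i\sigma_iz_i(t)\Big\}.$$

For the PrO update this lets us replace $\phi(f_Q)$ by $\Lambda f_Q$. For both updates it therefore remains to bound

$$W=\mathbb E\sup_Q\Big\{\int\frac2n\sum_i\sigma_iu_\theta(x_i)\,dQ-\mathcal K(Q)\Big\},$$

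where $u_\theta$ is $\phi(f_\theta)$ or $\Lambda f_\theta$ and takes values in $[0,\Lambda]$. The Gibbs variational formula, Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

$$W=\frac1{nw_n}\mathbb E\log\int\exp\Big\{2w_n\sum_i\sigma_iu_\theta(x_i)\Big\}d\pi\le2\Lambda^2w_n.$$

Dropping $\mathcal K$ and using contraction gives $W\le2\Lambda\mathfrak R_n$. So $W\to0$. Letting $z_0\downarrow0$ shows that $\limsup_n\mathbb E\,\Gamma(Q_f)\le\Gamma(Q_0)$ whenever $\mathrm{KL}(Q_0\|\pi)<\infty$.

Now take any finite mixture $u$ of the model and any $r\in(0,1)$. For an affine model, $u$ belongs to the model, and we let $Q_0$ be the prior conditioned on the TVD ball of radius $r$ around $u$. For the PrO update, we let $Q_0$ be the corresponding mixture of the prior conditioned on such balls around the components of $u$.

Full support makes $\mathrm{KL}(Q_0\|\pi)$ finite, and Lemma 1 gives $\Gamma(Q_0)\le D_\beta(g\|u)+\omega(r)$. Since $u$ and $r$ are arbitrary, the non-negative quantity $D_\beta(g\|m_f)-d_f$ tends to zero in mean.

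*Step 2: convergence.* Let $u,v\in\mathcal C_f$. Since $-gz^\alpha/\alpha$ is convex in $z$, and $z^\beta/\beta$ has second derivative $\alpha z^{\beta-2}$,

$$\frac{D_\beta(g\|u)+D_\beta(g\|v)}2-D_\beta\Big(g\,\Big\|\,\frac{u+v}2\Big)\ge\frac\alpha8\int(u-v)^2(u\vee v)^{\beta-2}\ge\frac\alpha{16}\|u-v\|_\beta^2.$$

The integrand is taken to be zero where $u=v=0$. The last step uses Hölder's inequality and $\int(u\vee v)^\beta\le2$.

Minimising sequences are therefore Cauchy, so a unique minimiser $f^*$ exists. By Step 1, $m_f\to f^*$ in probability. Since $\mathrm{TVD}(g,m_f)=\int(g-m_f)_+$, dominated convergence along subsequences shows that this quantity tends to $\rho$. The same arguments apply to $h$.

*Step 3: comparison.* The two families of finite mixtures are $\epsilon$-close as sets, so (11) gives $|d_f-d_h|\le\omega(\epsilon)$.

Put $a=f^*$ and $b=h^*$. Take finite mixtures $a_k\to a$ of the first model, and finite mixtures $a_k'$ of the second with $\mathrm{TVD}(a_k,a_k')\le\epsilon$. By reflexivity of $L^\beta$, a subsequence of $a_k'$ converges weakly to some $a'\in\mathcal C_h$. The set

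$$\Big\{u\in L^\beta:\int u_+\le\epsilon,\ \int u_-\le\epsilon\Big\}$$

is convex, and is closed by Fatou's lemma. It is thus weakly closed and contains $a-a'$. Construct $b'\in\mathcal C_f$ from $b$ in the same way.

Optimality of $a$ and $b$ on their convex sets gives (18) with $P=P'=G$. As $Gs\le2\epsilon$, (19) and (20) yield (12). $\square$

#### 7.2.4 Proof of Theorem 4

Fix the datasets, and let $P$ and $P'$ be their empirical distributions, so that $\mathrm{TVD}(P,P')\le\eta$. Both posteriors have finite KL divergence from $\pi$ because the loss is bounded. We verify (18) in each case.

*Case (A).* We use the following form of displacement convexity (McCann, 1997; Ambrosio, Gigli, & Savaré, 2008, Section 9.4). Let $\pi$ be a log-concave probability measure on a separable Hilbert space. Let $Q_0,Q_1$ have finite second moments and finite KL divergence from $\pi$. Then there is a coupling $(\theta,\theta')$ of $Q_0$ and $Q_1$ such that $t\mapsto\mathrm{KL}(Q_t\|\pi)$ is convex, where $Q_t$ is the law of $(1-t)\theta+t\theta'$.

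Apply this with $Q_0=Q_f$ and $Q_1=Q_h$, whose second moments are finite because $\Theta$ is bounded. Then

$$\mathrm{KL}(Q_t\|\pi)+\mathrm{KL}(Q_{1-t}\|\pi)\le\mathrm{KL}(Q_f\|\pi)+\mathrm{KL}(Q_h\|\pi).\tag{23}$$

Set $a=f_\theta$, $a'=h_\theta$, $b=h_{\theta'}$ and $b'=f_{\theta'}$. Since the models are affine,

$$f_{(1-t)\theta+t\theta'}=(1-t)a+tb',\qquad h_{t\theta+(1-t)\theta'}=(1-t)b+ta'.$$

Compare $Q_f$ with $Q_t$ in the objective (4) for $f$, and compare $Q_h$ with $Q_{1-t}$ in the objective for $h$. Adding the two inequalities and using (23) gives (18), with the expectation taken over the coupling. Here $\mathbb Ea=m_f$, $\mathbb Eb=m_h$ and $\mathbb E\,Ps/2=\hat\epsilon$. So (19) is (13).

*Case (B).* Take $Q_t=(1-t)Q_f+tQ_h$, which satisfies (23) by ordinary convexity of the KL divergence. Set $a=f_{Q_f}$, $a'=h_{Q_f}$, $b=h_{Q_h}$ and $b'=f_{Q_h}$. The same two comparisons, now in (5), give (18). Convexity of the positive part gives both the closeness assumptions of Lemma 3 and $Ps/2\le\hat\epsilon$. So (13) follows again from (19).

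*Part (i).* For counting measure, $|f_\theta(x)-h_\theta(x)|\le\mathrm{TVD}(f_\theta,h_\theta)\le\epsilon$ at every $x$. Hence $\hat\epsilon\le\epsilon$.

*Part (ii).* Expectations are now over the data. Let $Q_f^{(i)}$ be obtained from (1) by deleting the factor $\exp\{wf_\theta(x_i)^\alpha/\alpha\}$ and renormalising. This factor lies in $[1,e^{w/\alpha}]$, so $dQ_f/dQ_f^{(i)}\le e^{w/\alpha}$. Since $Q_f^{(i)}$ is independent of $x_i$ and $g\le1$,

$$\mathbb E\int(f_\theta-h_\theta)_+(x_i)\,dQ_f\le e^{w/\alpha}\,\mathbb E\int G(f_\theta-h_\theta)_+\,dQ_f^{(i)}\le e^{w/\alpha}\epsilon.$$

The same bound holds with $f$ and $h$ exchanged, so $\mathbb E\hat\epsilon\le e^{w/\alpha}\epsilon$. Jensen's inequality gives $\mathbb E\hat\epsilon^{\,\alpha}\le e^w\epsilon^\alpha$. Take expectations in (13) with $\eta=0$ and undo the normalisation $M=1$ to obtain (15). $\square$

#### 7.2.5 Proof of Theorem 5

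Let $\tau\in(0,1-\epsilon)$ solve

$$\tau^\beta=\epsilon^\alpha-\epsilon^\beta+\epsilon(1-\tau-\epsilon)^\alpha.\tag{24}$$

A solution exists because the left side is the smaller at $\tau=0$ and, for $\epsilon<1/2$, the larger at $\tau=1-\epsilon$. Since $\tau^\beta\le2\epsilon^\alpha$, we have $\tau\to0$ as $\epsilon\to0$. It follows from (24) that $\tau^\beta=\epsilon^\alpha+\epsilon-o(\epsilon)$.

Take $g=(1,0,0,0)$, so that the data are deterministic, and define the $\epsilon$-close models

$$\begin{aligned}f_1&=(\epsilon,\ \tau,\ 0,\ 1-\tau-\epsilon),&f_2&=(0,\ 0,\ \tau,\ 1-\tau),\\h_1&=(0,\ \tau,\ 0,\ 1-\tau),&h_2&=(\epsilon,\ 0,\ \tau,\ 1-\tau-\epsilon).\end{aligned}$$

Up to a constant, $D_\beta(g\|qf_1+(1-q)f_2)$ equals

$$J(q)=\frac{(q\epsilon)^\beta+(q\tau)^\beta+\{(1-q)\tau\}^\beta+(1-\tau-q\epsilon)^\beta}{\beta}-\frac{(q\epsilon)^\alpha}{\alpha}.$$

This function is continuous and strictly convex on $[0,1]$. By (24),

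$$J'(1)=\epsilon^\beta+\tau^\beta-\epsilon(1-\tau-\epsilon)^\alpha-\epsilon^\alpha=0.$$

Its unique minimiser is therefore $q=1$, and the assumption on the rule forces $m_f\to f_1$. Exchanging the second and third sample points shows in the same way that $m_h\to h_2$. Hence

$$\lim_{n\to\infty}\bar D_\beta(m_f,m_h)=\bar D_\beta(f_1,h_2)=\frac{\tau^\beta}{\alpha}=\frac{\epsilon+\epsilon^\alpha-o(\epsilon)}{\alpha}.\qquad\square$$
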